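\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{hyp}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Lab}{\mathcal{L}_{a,b}}
\newcommand{\hq}{\widehat q}
\newcommand{\hs}{\widehat s}

\title{Learning Value-at-Risk and Expected Shortfall\\ at the Effective Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

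\begin{document}
\maketitle

\begin{abstract}
Barrera, Cr\'epey, Gobet, Nguyen and Saadeddine bound the excess risk of a conditional value-at-risk (VaR) of level $\alpha$, learned from $n$ observations, in terms of $(1-\alpha)^{-1}\cR_n$, where $\cR_n$ is the Rademacher complexity of the hypothesis space. We replace this quantity by $\cR_k$, where $k=\lfloor(1-\alpha)n\rfloor$. The new bound holds for arbitrary hypothesis spaces, with no logarithmic loss and no density assumption. For norm-constrained neural networks, it lowers the required sample size from the order $(1-\alpha)^{-2}$ to the optimal order $(1-\alpha)^{-1}$. A new estimator is necessary: in general, no rule that selects an element of the hypothesis space can improve on the earlier bound. We also prove fast rates, and a bound for the expected shortfall (ES) under heavy tails, at the same effective sample size $k$.
\end{abstract}

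\section{Introduction}

\paragraph{Motivation.}
Risk measures are used at levels such as $\alpha=0.99$ or $0.999$. The dependence of an error bound on $\tau=1-\alpha$ therefore matters as much as its dependence on the sample size $n$. About
\[
k=\lfloor\tau n\rfloor
\]
observations exceed the VaR, and one may hope to learn a conditional VaR as accurately as a conditional median from $k$ observations.

The main theorem of Barrera et al.\ \cite[Theorem 3.2]{B} gives much less. Let $\cE$ be the excess pinball risk, which is the square of the weighted distance to the true VaR used there. Let $\cF$ be a hypothesis space inside a tube of width $w$. Their theorem is obtained by taking square roots in the following bound on an empirical risk minimizer $\hq_{\rm erm}$, valid with probability at least $1-\delta$:
\begin{equation}\label{old}
\cE(\hq_{\rm erm})\le\inf_{\cF}\cE+\frac1\tau\Big(2(2-\alpha)\cR_n(\cF)+w\sqrt{\frac{2\log(2/\delta)}{n}}\Big).
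\end{equation}
The statistical error is small only if $n\gg\tau^{-2}$. Their combined bound for the ES contains a term of order $\tau^{-3/2}n^{-1/4}$, which is small only if $n\gg\tau^{-6}$. In such comparisons we keep all quantities other than $\tau$ and $n$ fixed.

\paragraph{Our contributions in relation to the literature.}
Under weaker assumptions, we construct an estimator for which
\begin{equation}\label{new}
\cE(\hq)\le\inf_{\cF}\cE+8\,\cR_k(\cF)+27\,w\sqrt{\frac{\log(2/\delta)}{k}}
\end{equation}
(Theorem \ref{t:var}). Since $\cR_k\le2\tau^{-1}\cR_n$, this is never worse than \eqref{old}, up to a numerical factor. When $\cR_m$ is of order $m^{-1/2}$, it is better by a factor of order $\tau^{-1/2}$. Four further results complete the picture.
\begin{itemize}
\item The gain cannot come from a finer analysis of $\hq_{\rm erm}$. The order $\tau^{-1}n^{-1/2}$ is attained by empirical minimizers over the networks of \cite{B}. For a ball of linear functions, it is unavoidable for every estimator with values in $\cF$ (Theorem \ref{t:nnlow}(iii) and Proposition \ref{p:proper}).
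\item The new rate is minimax optimal. This holds up to constants for networks of a given depth, and up to a factor $\log(ek)$ for every convex $\cF$ (Theorem \ref{t:nnlow} and Corollary \ref{c:convex}).
\item If the conditional density is at least of order $\tau$ on the tube, a local Rademacher complexity at sample size $k$ can replace $\cR_k$. No upper bound on the density is needed (Theorem \ref{t:fast}).
\item The ES can also be learned at the effective sample size $k$. There is no truncation error if the exceedances have a bounded conditional second moment (Theorem \ref{t:es}).
\end{itemize}

The role of $\tau n$ is classical in extreme value theory: see \cite{Ch} for linear quantile regression and \cite{DGG} for kernel estimators. These results are asymptotic and assume regular tails. Fast rates for nonparametric quantile regression at a fixed level are given in \cite{SC,PTC}. For the ES, robust two-step estimators with a second-order dependence on the VaR error are analyzed in \cite{HTZ} for linear models and in \cite{YTWZ} for networks of a given size, under regularity conditions on the conditional law. The recent works \cite{MMAR,Man} concern a different problem, the minimization of the ES of a loss.

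Among results for general hypothesis spaces, the closest is the optimistic bound of Srebro, Sridharan and Tewari \cite{SST}. It applies to smooth losses, hence to a smoothed pinball loss, but it involves the worst-case Rademacher complexity and powers of $\log n$. In binary classification, selecting within the class is known to lose the square root of a logarithm \cite{HLZ}, whereas the loss here is a power of $\tau$. We know of no earlier bound of the form \eqref{new}.

Our estimator builds on Cover's forecaster \cite{Cov,CFH}, extended to Lipschitz convex losses in \cite{CS} and to penalized comparators in \cite{FRS}. These forecasters simulate the future with symmetric signs, so they pay the Lipschitz constant of the loss, here of order $\tau^{-1}$. We simulate it with exceedances of probability $\tau$, which thins the sample to about $k$ points. The passage to high probability follows the forward and reverse martingale method of Aden-Ali et al.\ \cite{ACSZ}. The fast rates use localization \cite{BBM,LRS} and doubling epochs as in \cite{HK}. The ES step is a median-of-means tournament \cite{LM} on a net, in the spirit of \cite{Bir}.

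\paragraph{Outline of the paper.}
Section \ref{s:alg} defines the estimators, and Section \ref{s:conv} states the upper and lower bounds. Sections \ref{s:nn} and \ref{s:multi} treat neural networks and several confidence levels. Section \ref{s:tools} collects classical tools, and Section \ref{s:proofs} contains the main proofs.

\section{A Learning Algorithm for VaR and ES}\label{s:alg}

Let $\cX$ be a Polish space and let $(X,Y)$ take values in $\cX\times\R$, with $Y$ integrable. We observe independent copies $(X_i,Y_i)$, $i\le n$. We fix $\alpha\in(0,1)$, put $\tau=1-\alpha$ and $k=\lfloor\tau n\rfloor$, and assume $k\ge1$. We write $\|\cdot\|$ for the norm of $L^2(\PP_X)$ and $C$ for universal constants, whose value may change. The Rademacher complexity of a class $\cH$ is
\[
\cR_m(\cH)=\E\sup_{h\in\cH}\frac1m\sum_{i=1}^mU_ih(X_i),
\]
where the $U_i$ are independent uniform signs, independent of the data. It does not change when a fixed integrable function is added to the class. For measurability, each class is assumed to have a countable subset that is sequentially dense for pointwise convergence.

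\subsection{VaR, ES and the Pinball Loss}

Let $q(X)$ be the smallest $\alpha$-quantile of the conditional distribution function $F_{Y|X}$, and set
\[
\phi(y,u)=\tau^{-1}(y-u)^++u,\qquad s(X)=\E[\phi(Y,q(X))|X],\qquad r=s-q.
\]
Thus $q$ is the conditional VaR and $s$ is the conditional ES. The latter agrees with the definition in \cite{B} under the assumptions made there.

\begin{hyp}\label{a:tube}
There are known measurable functions $a,b$ and a number $w>0$ such that $a\le q\le b\le a+w$.
\end{hyp}

This assumption is in force throughout. It is the tube assumption of \cite{B}, without the requirement of a density. Let $\Lab$ be the set of measurable functions between $a$ and $b$, and fix a nonempty hypothesis space $\cF\subseteq\Lab$. For $g\in\Lab$, the excess risk is
\begin{equation}\label{excess}
\cE(g)=\E[\phi(Y,g(X))-\phi(Y,q(X))]=\frac1\tau\,\E\int_{q(X)}^{g(X)}\big(F_{Y|X}(y)-\alpha\big)\,dy .
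\end{equation}
It is convex and nonnegative, and $\cE(b)\le w$. We put
\[
\eta(z)=z/\tau-1,\qquad z\in\{0,1\}.
\]
The two slopes of $\phi(y,\cdot)$ are $-\eta(1)$ to the left of $y$ and $-\eta(0)$ to the right. In particular, $\phi(y,\cdot)$ is $\tau^{-1}$-Lipschitz. If $\xi$ is Bernoulli with parameter $\tau$, then $\E\eta(\xi)=0$, $\E|\eta(\xi)|\le2$ and $\E\eta(\xi)^2\le\tau^{-1}$. The next lemma is a form of Knight's identity \cite{Kn}.

\begin{lem}\label{l:knight}
On an extension of the probability space, there is $\xi\in\{0,1\}$ with $\PP[\xi=1|X]=\tau$ such that, for every $g\in\Lab$,
\[
\phi(Y,g(X))-\phi(Y,q(X))=-\eta(\xi)(g-q)(X)+\Gamma_g,\qquad 0\le\Gamma_g\le w/\tau,\quad \E\Gamma_g=\cE(g).
\]
The second moment of the left-hand side is at most $2\tau^{-1}(\|g-q\|^2+w\cE(g))$.
\end{lem}

\begin{proof}
We have $\PP[Y>q(X)|X]\le\tau\le\PP[Y\ge q(X)|X]$. Set $\xi=1$ if $Y>q(X)$ and $\xi=0$ if $Y<q(X)$, and randomize at ties so that $\PP[\xi=1|X]=\tau$. Then $-\eta(\xi)$ is a subgradient of $\phi(Y,\cdot)$ at $q(X)$. The two slopes differ by $\tau^{-1}$, so the remainder $\Gamma_g$ lies in $[0,w/\tau]$. The other claims follow from the moments of $\eta(\xi)$ and from $\Gamma_g^2\le(w/\tau)\Gamma_g$.
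\end{proof}

\subsection{The Two-Step Learning Scheme}\label{ss:scheme}

\paragraph{The VaR step.}
Fix a center $f_0\in\Lab$ and a penalty $\kappa\ge0$. They are needed only for fast rates, and the main theorem uses $\kappa=0$. Given an ordered list $(x_i,y_i)_{i\le t}$, define for $z\in\{0,1\}^t$
\[
\Psi(z)=\sup_{f\in\cF}\sum_{i=1}^t\big[\eta(z_i)f(x_i)-\kappa(f-f_0)^2(x_i)\big],\qquad
\Psi_i(z_{1:i})=\E_\xi\Psi(z_{1:i},\xi_{i+1:t}),
\]
where the $\xi_i$ are auxiliary independent Bernoulli$(\tau)$ variables. Run through the list and set
\begin{equation}\label{forecast}
u_i=\tau\big[\Psi_i(z_{1:i-1},1)-\Psi_i(z_{1:i-1},0)\big],\qquad z_i=\mathbf 1_{\{y_i>u_i\}}.
\end{equation}
The forecast $u_i$ uses all the covariates, but only the responses $y_1,\dots,y_{i-1}$.

Given a list $S$ of $t-1$ observations and a point $x$, add $x$ to $S$ as a new entry. Let $A_S(x)$ be the average, over the $t!$ orderings of the enlarged list, of the forecast made at this entry. No response at $x$ is needed, and $A_S$ does not depend on the order of $S$. Our estimator is
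\begin{equation}\label{est}
\hq[\cF,\kappa,f_0]=\frac1{|I|}\sum_{t\in I}g_t,\qquad g_t=A_{(X_i,Y_i)_{i<t}},\qquad I=\{t\in\mathbb N:n/2<t\le n\}.
\end{equation}
When $\kappa=0$, we write $\hq[\cF]$. The analysis rests on a deterministic inequality.

\begin{lem}\label{l:loo}
The function $A_S$ belongs to $\Lab$. Let $S=(x_i,y_i)_{i\le t}$, and let $S^{-i}$ be $S$ without its $i$th entry. For every $f\in\cF$,
\[
\frac1t\sum_{i=1}^t\big[\phi(y_i,A_{S^{-i}}(x_i))-\phi(y_i,f(x_i))-2\kappa(f-f_0)^2(x_i)\big]\le G_f(x_{1:t}),
\]
where
\[
G_f(x_{1:t})=\E_\xi\sup_{h\in\cF-f}\frac1t\sum_{i=1}^t\Big[\eta(\xi_i)h(x_i)-\frac\kappa2h^2(x_i)\Big]\ge0 .
\]
\end{lem}

\begin{proof}
Switching $z_i$ from $0$ to $1$ adds $f(x_i)/\tau$ to the sum in $\Psi$. Hence $a(x_i)\le u_i\le b(x_i)$, which proves the first claim.

Fix an ordering. Since $\Psi_{i-1}=\tau\Psi_i(\cdot,1)+(1-\tau)\Psi_i(\cdot,0)$, we have $\Psi_i(z_{1:i})-\Psi_{i-1}(z_{1:i-1})=\eta(z_i)u_i$. Summing gives $\sum_i\eta(z_i)u_i=\Psi(z)-\Psi_0$. Moreover, $-\eta(z_i)$ is a subgradient of $\phi(y_i,\cdot)$ at $u_i$. Therefore
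\[
\sum_i\big[\phi(y_i,u_i)-\phi(y_i,f(x_i))\big]\le\sum_i\eta(z_i)\big(f(x_i)-u_i\big)\le\Psi_0+\kappa\sum_i(f-f_0)^2(x_i).
\]
From $(f'-f_0)^2\ge\frac12(f'-f)^2-(f-f_0)^2$ and $\E\eta(\xi_i)=0$, we get
$\Psi_0\le tG_f(x_{1:t})+\kappa\sum_i(f-f_0)^2(x_i)$.
Average over the orderings and use the convexity of $\phi(y_i,\cdot)$.
\end{proof}

\paragraph{The ES step.}
Let $f\in\Lab$ be a hypothesis for the VaR and let $\cH_0$ be a finite set of hypotheses for the ES. Both are fixed, or computed from independent data. Put $Z_i=\phi(Y_i,f(X_i))$ and
\[
M=\lceil8\log(|\cH_0|^2/\delta)\rceil .
\]
Form $M$ disjoint blocks of $\lfloor n/M\rfloor$ observations. Let $\widehat T(h,h')$ be a median of the block averages of $(Z_i-h(X_i))^2-(Z_i-h'(X_i))^2$, and choose
\begin{equation}\label{estes}
\hs\in\operatorname*{arg\,min}_{h\in\cH_0}\ \max_{h'\in\cH_0}\widehat T(h,h').
\end{equation}
If $M>n$, let $\hs$ be any element of $\cH_0$.

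\section{Convergence Analysis}\label{s:conv}

\subsection{A Priori Error Bounds for the Estimation of VaR}

\begin{theorem}\label{t:var}
{\rm(i)} The estimator $\hq=\hq[\cF]$ satisfies $\E\,\cE(\hq)\le\inf_\cF\cE+4\cR_k(\cF)$.

{\rm(ii)} Let $\hq=\hq[\cF\cup\{b\}]$. For every $\delta\in(0,1)$ with $k\ge16\log(2/\delta)$, with probability at least $1-\delta$,
\[
\cE(\hq)\le\inf_{\cF}\cE+8\,\cR_k(\cF)+27\,w\sqrt{\frac{\log(2/\delta)}{k}} .
\]
\end{theorem}
\begin{proof}See Section \ref{ss:pvar}.\end{proof}

If $k<16\log(2/\delta)$, the bound in (ii) holds trivially for the estimator $b$. Faster rates require curvature.

\begin{hyp}\label{a:curv}
There is $c\in(0,1/w]$ such that $\cE(g)\ge c\|g-q\|^2$ for all $g\in\Lab$.
\end{hyp}

By \eqref{excess}, this holds if the conditional density is at least $2c\tau$ on the tube. The condition $c\le1/w$ can be met by decreasing $c$. For $\rho>0$, let
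\[
\cF_\rho=\{h=\lambda(f-f'):\ \lambda\in[0,1],\ f,f'\in\cF,\ \|h\|\le\rho\}.
\]
Suppose that $k\ge2$ and put $J=\lfloor\log_2k\rfloor$. Take disjoint blocks of observations of sizes $\lfloor2^{-j}n\rfloor$, $1\le j\le J$. Set $\hq_{J+1}=b$ and, for $j=J,\dots,1$, compute $\hq_j=\hq[\cF,\kappa,\hq_{j+1}]$ from the $j$th block.

\begin{theorem}\label{t:fast}
Under Assumption \ref{a:curv}, let $\kappa=\theta c$ with $0<\theta\le1/72$, and let $\rho>0$ satisfy $\cR_k(\cF_\rho)\le\kappa\rho^2$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
c\|\hq_1-q\|^2\le\cE(\hq_1)\le(1+C\theta)\inf_\cF\cE+C\Big(\kappa\rho^2+\frac{\log(2/\delta)}{\kappa k}\Big).
\]
\end{theorem}
\begin{proof}See Section \ref{ss:pfast}.\end{proof}

\begin{rem}
The estimator does not use $\rho$. If $\cF$ lies in a linear space of dimension $p$, then $\cR_k(\cF_\rho)\le\rho\sqrt{p/k}$ by the Cauchy--Schwarz inequality. The statistical error is then at most $C(p+\log(2/\delta))/(\kappa k)$, whatever the law of $X$.
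\end{rem}

\subsection{A Priori Error Bounds for the Estimation of ES}

Fix $f\in\Lab$ and $B\ge w$, and let $\cH$ be a class of functions between $a$ and $a+B$. To describe the tail, take any $v\ge0$ and any function $W$ of $(X,Y)$ such that
\[
0\le W\le(Y-q(X))^+,\qquad\E[W^2|X]\le\tau v^2,
\]
and put
\[
\Delta=\cE(f)+\tau^{-1}\E\big[(Y-q(X))^+-W\big].
\]
The choice $W=(Y-q(X))^+\wedge v$ is always allowed. If
\begin{equation}\label{tail}
\tau^{-1}\E\big[((Y-q(X))^+)^2\,\big|\,X\big]\le v^2,
\end{equation}
one can take $W=(Y-q(X))^+$, and then $\Delta=\cE(f)$. The estimator uses neither $v$ nor $W$.

\begin{theorem}\label{t:es}
Let $\delta\in(0,1)$.

{\rm(i)} For every finite $\cH_0\subseteq\cH$, with probability at least $1-\delta$,
\[
\|\hs-s\|\le\min_{h\in\cH_0}\|h-s\|+6\sqrt{B\Delta}+16(v+2B)\sqrt{M/k}.
\]

{\rm(ii)} From $k$ further copies of $X$, one can construct $\cH_0$ such that the estimator \eqref{estes}, tuned with $\delta/3$, satisfies with probability at least $1-\delta$
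\[
\|\hs-s\|\le\inf_{h\in\cH}\|h-s\|+6\sqrt{B\Delta}+C(v+B)\Big(\frac{\cR_k(\cH)}{B}+\sqrt{\frac{\log(3/\delta)}k}\Big)^{1/2}.
\]
\end{theorem}
\begin{proof}See Section \ref{ss:pes}.\end{proof}

\begin{rem}\label{r:es}
In \cite[Theorem 3.3]{B}, the target is $r$ and the hypotheses form a bounded class $\cG$ of nonnegative functions. This corresponds to $\cH=f+\cG$ and $\widehat r=\hs-f$, for which
\[
\cR_k(\cH)=\cR_k(\cG),\quad\inf_\cH\|h-s\|\le\inf_\cG\|g-r\|+\|f-q\|,\quad\|\widehat r-r\|\le\|\hs-s\|+\|f-q\|.
\]
Thus their term $2\tau^{-1}\|f-q\|$ and their truncation error are replaced by $2\|f-q\|+6\sqrt{B\Delta}$. Moreover, our $B$ bounds only the hypotheses, whereas theirs also truncates $\tau^{-1}(Y-f(X))^+$, a variable of size $\tau^{-1}$ on the tail. Under additional regularity, the second-order VaR terms of \cite{HTZ,YTWZ} can be smaller than $\sqrt{B\Delta}$. Theorems \ref{t:var} and \ref{t:es} need no density.
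\end{rem}

\subsection{Lower Bounds}

In this subsection, $\alpha\ge1/2$. We say that $\cF$ contains an $(N,\varepsilon)$-cube if there are points $x_1,\dots,x_N$ and numbers $y_1,\dots,y_N$ such that, for each $\omega\in\{\pm1\}^N$, some $f_\omega\in\cF$ satisfies $f_\omega(x_j)=y_j+\varepsilon\omega_j$ for all $j$. Let $\varphi$ be the standard normal density.

\begin{theorem}\label{t:low}
Suppose that $\cF$ contains an $(N,\varepsilon)$-cube with $\varepsilon>0$ and $N\le k$, and put $v=4\varepsilon\sqrt{k/N}$. There is a finite family of laws with $q\in\cF$ and $r=v\sqrt{2/\pi}$, satisfying \eqref{tail} and having a conditional density at least $2\tau\varphi(w/v)/v$ on the tube, over which all estimators $\check q$ and $\check s$ satisfy
\[
\max\E\,\cE(\check q)\ge\frac{\varepsilon}{48}\sqrt{\frac Nk},\qquad
\max\E\|\check q-q\|^2\ge\frac{\varepsilon^2}4,\qquad
\max\E\|\check s-s\|^2\ge\frac{\varepsilon^2}4 .
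\]
\end{theorem}

\begin{cor}\label{c:convex}
Let $\cF$ be convex, and let $\overline\cR_k=\sup_{x_1,\dots,x_k}\E\sup_{f\in\cF}k^{-1}\sum_{i\le k}U_if(x_i)$. Then
\[
\frac{\overline\cR_k}{C\log(ek)}\le\inf_{\check q}\sup_{\PP}\Big(\E\,\cE(\check q)-\inf_\cF\cE\Big)\le4\overline\cR_k,
\]
where the supremum is over the laws satisfying Assumption \ref{a:tube}.
\end{cor}

The estimator \eqref{est} need not belong to $\cF$. This is essential.

\begin{pro}\label{p:proper}
Let $\cX$ be the unit ball of $\R^{2n}$, let $-a=b=1$, and let $\cF=\{x\mapsto\vartheta\cdot x:|\vartheta|_2\le1\}$, so that $\cR_m(\cF)\le m^{-1/2}$. For every estimator $\check q$ with values in $\cF$, there is a law with $q\in\cF$, a conditional density, and $F_{Y|X}(a)<\alpha<F_{Y|X}(b)$, such that
\[
\E\,\cE(\check q)\ge\frac1{16\,\tau\sqrt{2n}},\qquad\text{whereas}\qquad\E\,\cE(\hq[\cF])\le\frac4{\sqrt k}.
\]
\end{pro}

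These three results are proved in Section \ref{ss:plow}.

\section{Learning Using Neural Networks}\label{s:nn}

Let $\cX\subset\R^d$ be compact and let $\sigma$ be a $1$-Lipschitz, positively homogeneous activation. As in \cite{B}, let $\cF$ consist of the networks
\[
x\mapsto W_{l+1}\,\sigma\big(W_l\cdots\sigma(W_1(x,1))\big)
\]
of any given width, where $W_j$ has Frobenius norm at most $B_j$. Let $\cG=\{f^+:f\in\cF\}$. Put
\[
\Pi=\prod_{j=1}^{l+1}B_j,\qquad\beta=(1+\max_\cX|x|_2)\,\Pi,\qquad -a=b=\beta .
\]
By \cite[Theorem 1]{GRS}, in the form given in \cite[Lemma 4.1]{B}, and by contraction, we have $\cF\subseteq\Lab$ and
\begin{equation}\label{grs}
\cR_m(\cG)\le\cR_m(\cF)\le\big(\sqrt{2(l+1)\log2}+1\big)\beta/\sqrt m .
\end{equation}

\begin{theorem}\label{t:nn}
Let $k\ge16\log(2/\delta)$ and $\varrho=((l+\log(2/\delta))/k)^{1/4}$. With probability at least $1-\delta$, the estimator $\hq=\hq[\cF\cup\{b\}]$ satisfies
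\[
\cE(\hq)\le\inf_\cF\cE+C\beta\varrho^2 .
\]
Suppose also that Assumption \ref{a:curv} and \eqref{tail} hold. Compute $\hs$ as in Theorem \ref{t:es}(ii) from $n+k$ new observations, with $f=\hq$ and $\cH=\hq+\cG$. Then, with probability at least $1-2\delta$,
\[
\|\hq-q\|+\|\hs-s\|\le\inf_{g\in\cG}\|g-r\|+C\big(c^{-1}\inf_\cF\cE\big)^{1/2}+C\big(v+\sqrt{\beta/c}\big)\varrho .
\]
\end{theorem}

\begin{proof}
Insert \eqref{grs} in Theorems \ref{t:var}(ii) and \ref{t:es}(ii), with $w=2\beta$ and $B=3\beta$. Then use Remark \ref{r:es}, together with $\|\hq-q\|^2\le\cE(\hq)/c$ and $\beta\le1/c$.
\end{proof}

Both errors are thus of order $(\tau n)^{-1/4}$. The orders given by \cite[Theorems 4.2 and 4.3]{B} are $\tau^{-1/2}n^{-1/4}$ for the VaR and at best $\tau^{-3/2}n^{-1/4}$ for the ES.

\begin{theorem}\label{t:nnlow}
Let $\alpha\ge1/2$, let $\sigma$ be the ReLU, and let $\cX$ be the unit ball of $\R^d$.

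{\rm(i)} For every $d$ and every estimator, some law with $q\in\cF$ gives $\E\,\cE(\check q)\ge\Pi/(96\sqrt k)$.

{\rm(ii)} Let $k\ge4$ and $d\ge3\sqrt k$. Consider the laws with $q\in\cF$ and $r\in\cG$ that satisfy \eqref{tail} with $v=\Pi$ and Assumption \ref{a:curv} with $c=\varphi(6)/\Pi$. The minimax mean squared $L^2$ errors for $q$ and for $s$ over these laws are at least $\Pi^2/(48\sqrt k)$.

{\rm(iii)} Let $d\ge2n$. There is a law with $q\in\cF$, a conditional density, and $F_{Y|X}(a)<\alpha<F_{Y|X}(b)$, under which, with probability at least $1-2^{-n}$, some empirical risk minimizer over $\cF$ satisfies $\cE(\hq_{\rm erm})\ge\Pi/(16\tau\sqrt{2n})$.
\end{theorem}
\begin{proof}See Section \ref{ss:pnn}.\end{proof}

\section{Multi-$\alpha$ Learning for VaR}\label{s:multi}

Let $\cF$ be a class of functions of $(\alpha,x)$, with $\alpha\in[\underline\alpha,\overline\alpha]$ and $(1-\overline\alpha)n\ge1$. Suppose that Assumption \ref{a:tube} holds at each level, and that the sections $\cF_\alpha\subseteq\Lab$ satisfy $\cR_m(\cF_\alpha)\le R/\sqrt m$. By \eqref{grs}, the latter holds for networks with input $(\alpha,x)$. Apply Theorem \ref{t:var}(i) at every level, with the same sample, and integrate using $k\ge(1-\alpha)n/2$. For every $f\in\cF$, this gives
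\[
\frac1{\overline\alpha-\underline\alpha}\int_{\underline\alpha}^{\overline\alpha}\Big(\E\,\cE_\alpha(\hq[\cF_\alpha])-\cE_\alpha(f(\alpha,\cdot))\Big)d\alpha\le\frac{12R}{\sqrt{(1-\underline\alpha)n}} .
\]
The corresponding bound in \cite[Section 5]{B} is of order $(1-\overline\alpha)^{-1}n^{-1/2}$. Ours depends only on the least extreme level.

\section*{Conclusion}

The statistical price of a confidence level $\alpha$ is the replacement of $n$ by $(1-\alpha)n$, and empirical risk minimization can pay polynomially more. As in the a priori analysis of \cite{B}, optimization over the hypothesis space is assumed to be exact. We make no claim about computational efficiency, and our numerical constants have not been optimized.

\appendix
\section{Classical Inequalities}\label{s:tools}

We use symmetrization, contraction, and the inequalities of Hoeffding, McDiarmid and Pinsker in their usual forms \cite{BLM}. We also use the following three results.

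\emph{Talagrand's concentration inequality} (obtained by integrating \cite[Theorem 12.5]{BLM}). Let $V_1,\dots,V_t$ be i.i.d., and let $S=\sup_u|t^{-1}\sum_iu(V_i)|$, over a countable class of centered functions with $|u|\le b_0$ and $\E u^2\le\sigma_0^2$. For $p\ge1$,
\begin{equation}\label{tal}
(\E S^p)^{1/p}\le C\big(\E S+\sigma_0\sqrt{p/t}+b_0p/t\big).
\end{equation}

\emph{Sudakov minoration for signs} \cite[Section 5.3]{Tal}. There is a universal $C_0$ such that, if $V\subset[-B,B]^k$ is finite and its points are at mutual Euclidean distances at least $\varepsilon$, then
\begin{equation}\label{sud}
C_0\,\E\max_{u\in V}\sum_iU_iu_i\ge\min\big(\varepsilon\sqrt{\log|V|},\ \varepsilon^2/B\big).
\end{equation}

\emph{The Rudelson--Vershynin bound} \cite[Section 6]{RV}. For bounded $V\subset\R^k$, let ${\rm fat}(V,\varepsilon)$ be the largest size of a set $Q$ of coordinates with the following property: there are levels $(y_j)_{j\in Q}$ such that, for each $\omega\in\{\pm1\}^Q$, some $u\in V$ has $\omega_j(u_j-y_j)\ge\varepsilon$ for all $j\in Q$. Then
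\begin{equation}\label{rv}
\E\sup_{u\in V}\sum_iU_iu_i\le C\sqrt k\int_0^\infty\sqrt{{\rm fat}(V,\varepsilon)}\,d\varepsilon .
\end{equation}

\section{Proofs of Main Results}\label{s:proofs}

We write $P_t$ for the average over the indices $i\le t$, and $\eta_i=\eta(\xi_i)$. A bar denotes the average over $t\in I$. Recall that $|I|\ge n/2$.

\subsection{Two Lemmas}

\begin{lem}\label{l:thin}
Let $\cH$ have an integrable envelope. Then $\cR_m(\cH)$ is nonincreasing in $m$, $m\cR_m(\cH)$ is nondecreasing in $m$, and
\[
\E\sup_{h\in\cH}P_t[\eta h]\le\Big(2+\frac{k}{\tau t}\Big)\cR_k(\cH).
\]
\end{lem}

\begin{proof}
An average of $m+1$ terms is the mean of its $m+1$ subaverages of $m$ terms, which gives the first claim. The second follows from Jensen's inequality applied to the last sign. Together they give $m\cR_m\le(m+k)\cR_k$ for all $m\ge0$.

Let $\xi'$ be an independent copy of $\xi$, and let $N$ be the number of $i\le t$ with $\xi_i\ne\xi_i'$. Given the set of these indices, the nonzero differences $\xi_i-\xi_i'$ are independent uniform signs. By Jensen's inequality,
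\[
\E\sup_h\sum_{i\le t}(\xi_i-\tau)h(X_i)\le\E\sup_h\sum_{i\le t}(\xi_i-\xi_i')h(X_i)=\E[N\cR_N]\le(2\tau t+k)\cR_k .
\]
Divide by $\tau t$.
\end{proof}

Fix $f$ in the class used in \eqref{est}. Put $G_t=G_f(X_{1:t})$ and
\[
D_t=\phi(Y_t,g_t(X_t))-\phi(Y_t,f(X_t))-2\kappa(f-f_0)^2(X_t).
\]
Let $\E_{t-1}$ be the conditional expectation given the first $t-1$ observations.

\begin{lem}\label{l:mart}
We have $\E D_t\le\E G_t$. If $\lambda>0$ and $\lambda|D_t|\le1/2$ for all $t$, then for every $L>0$, with probability at least $1-e^{-L}$,
\[
\frac1{|I|}\sum_{t\in I}\big(\E_{t-1}D_t-2\lambda\E_{t-1}D_t^2\big)\le\overline G+\frac{2L}{\lambda|I|}.
\]
\end{lem}

\begin{proof}
Let $\mathcal S_t$ be the $\sigma$-field of events invariant under permutations of the first $t$ observations. By exchangeability and the symmetry of $A_S$, the variable $\E[D_t|\mathcal S_t]$ is the left-hand side in Lemma \ref{l:loo}. It is therefore at most $G_t$, which proves the first claim.

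The variables $D_{t'}$ for $t'>t$ and $G_{t'}$ for $t'\ge t$ are $\mathcal S_t$-measurable. Conditioning successively on $\mathcal S_t$, starting from the smallest $t\in I$, gives
\[
\E\prod_{t\in I}(1+\lambda D_t)e^{-\lambda G_t}\le1 .
\]
Next, $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$. Applying $\E_{t-1}$ successively, starting from the largest $t$, gives
\[
\E\prod_{t\in I}(1+\lambda D_t)^{-1}\exp\big(\lambda\E_{t-1}D_t-2\lambda^2\E_{t-1}D_t^2\big)\le1 .
\]
By the Cauchy--Schwarz inequality, the geometric mean of the two products has expectation at most $1$. This mean is $\exp\big(\frac\lambda2\sum_{t\in I}(\E_{t-1}D_t-2\lambda\E_{t-1}D_t^2-G_t)\big)$, and Markov's inequality concludes.
\end{proof}

\subsection{Proof of Theorem \ref{t:var}}\label{ss:pvar}

Here $\kappa=0$, so that $\E_{t-1}D_t=e_t:=\cE(g_t)-\cE(f)$. By convexity, $\cE(\hq)-\cE(f)\le\overline e$. For $t\in I$ we have $\tau t\ge k/2$, so Lemma \ref{l:thin} gives $\E G_t\le4\cR_k(\cF)$. The first claim of Lemma \ref{l:mart} now proves (i).

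For (ii), let $\cF'=\cF\cup\{b\}$ and $L=\log(2/\delta)$, and take $f\in\cF'$ with $\cE(f)\le\cE(b)$.

\emph{The complexity term.} Fix $f_1\in\cF$. Then
\[
\cR_k(\cF')\le\cR_k(\cF)+\E\big(P_k[U(b-f_1)]\big)^+\le\cR_k(\cF)+w/(2\sqrt k).
\]
Since the $\eta_i$ are centered, $G_t=\E_\xi\sup_{f'\in\cF'}P_t[\eta(f'-a)]$, with $0\le f'-a\le w$. Changing one $X_i$ thus changes $G_t$ by at most $w\E|\eta_1|/t\le4w/n$. By Lemma \ref{l:thin} and McDiarmid's inequality, with probability at least $1-\delta/2$,
\begin{equation}\label{gbar}
\overline G\le4\cR_k(\cF)+\frac{2w}{\sqrt k}+w\sqrt{\frac{8L}n}\le4\cR_k(\cF)+\frac{11}2w\sqrt{\frac Lk},
\end{equation}
where we used $L\ge\log2$ and $k\le n$.

\emph{The variance term.} Let $Y'$ be $Y$ clipped to $[a(X),b(X)]$, and put $\ell_g=\phi(Y',g(X))-a(X)$ for $g\in\Lab$. Then $0\le\ell_g\le w/\tau$ and $\ell_b\le w$. The difference $\phi(Y,g(X))-\ell_g$ does not depend on $g$. In particular, $\E\ell_f\le\E\ell_b\le w$. Since $(\ell_g-\ell_f)^2\le(w/\tau)(\ell_g+\ell_f)$, we obtain
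\[
|D_t|\le w/\tau,\qquad\E_{t-1}D_t^2\le(w/\tau)(e_t+2w).
\]
Apply Lemma \ref{l:mart} with $\lambda=\theta\tau/w$ and $\theta=\sqrt{L/k}\le1/4$. With probability at least $1-\delta/2$,
\[
(1-2\theta)\,\overline e\le\overline G+4\theta w+\frac{4wL}{\theta k}=\overline G+8w\sqrt{\frac Lk}.
\]
Together with \eqref{gbar}, this gives $\cE(\hq)\le\cE(f)+8\cR_k(\cF)+27w\sqrt{L/k}$ with probability at least $1-\delta$. Let $\cE(f)$ decrease to $\inf_{\cF'}\cE\le\inf_\cF\cE$. \qed

\subsection{Proof of Theorem \ref{t:fast}}\label{ss:pfast}

Fix $f\in\cF$, and note that $\kappa w\le\theta\le1$.

\emph{Step 1: a bound on $G_t$.} We claim that, if $K\ge1$, $\tau t\ge k/K$ and $L\ge1$, then
\begin{equation}\label{gtail}
\PP\Big[G_t>C\Big(K^2\kappa\rho^2+\frac{KL}{\kappa k}\Big)\Big]\le e^{-L}.
\end{equation}
Let $\rho'=K_0(K\rho+\kappa^{-1}\sqrt{KL/k})$, where $K_0\ge1$ is a universal constant chosen below. Since $(\rho/\rho')\cF_{\rho'}\subseteq\cF_\rho$, we have
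\[
K\cR_k(\cF_{\rho'})\le K\kappa\rho\rho'\le\kappa\rho'^2/K_0,\qquad\sqrt{L/(\tau t)}\le\kappa\rho'/K_0 .
\]
The class $\cF_{\rho'}$ is symmetric and bounded by $w$. Put
\[
S=\sup_{h\in\cF_{\rho'}}P_t[\eta h],\qquad S'=\sup_{h\in\cF_{\rho'}}\big|\,\|h\|^2-P_th^2\big|.
\]
Lemma \ref{l:thin} gives $\E S\le3K\cR_k(\cF_{\rho'})$. Symmetrization, contraction and the same lemma give $\E S'\le8w\cR_t(\cF_{\rho'})\le8wK\cR_k(\cF_{\rho'})$. Apply \eqref{tal} with $p=2L$. For $S$ we take $(\sigma_0,b_0)=(\rho'/\sqrt\tau,w/\tau)$, and for $S'$ we take $(w\rho',w^2)$. This yields
\[
(\E S^p)^{1/p}\le C\kappa\rho'^2/K_0,\qquad(\E S'^p)^{1/p}\le C\rho'^2/K_0 .
\]
By Jensen's inequality, the first bound also holds for $(\E_\xi S^2)^{1/2}$ in place of $S$. For $K_0$ large, Markov's inequality shows that
\[
\E_\xi S^2\le\kappa^2\rho'^4\quad\text{and}\quad S'\le\rho'^2/2
\]
with probability at least $1-2e^{-2L}\ge1-e^{-L}$.

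On this event, let $h\in\cF-f$. If $\|h\|\le\rho'$, then $P_t[\eta h]\le S$. If $\|h\|=y\rho'$ with $y>1$, then $h/y\in\cF_{\rho'}$, and
\[
P_t[\eta h]-\frac\kappa2P_th^2\le yS-\frac\kappa4y^2\rho'^2\le\frac{S^2}{\kappa\rho'^2}.
\]
Hence $G_t\le\E_\xi[S+S^2/(\kappa\rho'^2)]\le2\kappa\rho'^2$, which proves \eqref{gtail}.

A bound $\PP[G_t>c_1+c_2L]\le e^{-L}$ for all $L\ge1$ implies $\E\exp((G_t-c_1-c_2)/(2c_2))\le2$. By convexity, this passes to averages over $t$. Thus \eqref{gtail} also holds for any average of such $G_t$, with a larger $C$ and with $2e^{-L}$ on the right.

\emph{Step 2: one block.} Consider block $j$, conditionally on the blocks used before it, so that $f_0=\hq_{j+1}$ is fixed. Its size is at least $2^{-j-1}n$. With $K=2^{j+2}$, its index set $I$ therefore satisfies $\tau|I|\ge k/K$, and $\tau t\ge k/K$ for $t\in I$.

Take $\lambda=\kappa\tau$. Then $\lambda|D_t|\le\theta+2\theta^2\le1/2$. By Lemma \ref{l:knight} and Assumption \ref{a:curv}, the second moment of $\phi(Y,g(X))-\phi(Y,q(X))$ is at most $4\cE(g)/(\tau c)$. Splitting $D_t$ into three terms, we get
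\begin{align*}
2\lambda\E_{t-1}D_t^2&\le24\theta\big(\cE(g_t)+\cE(f)\big)+\kappa\|f-f_0\|^2,\\
\E_{t-1}D_t&=\cE(g_t)-\cE(f)-2\kappa\|f-f_0\|^2 .
\end{align*}
Moreover, $\kappa\|f-f_0\|^2\le2\theta(\cE(f)+\cE(f_0))$. Let $L_j=j+\log(4/\delta)$. By Lemma \ref{l:mart}, Step 1 and the convexity of $\cE$, with probability at least $1-3e^{-L_j}$,
\[
(1-24\theta)\cE(\hq_j)\le(1+30\theta)\cE(f)+6\theta\cE(\hq_{j+1})+C\Big(4^j\kappa\rho^2+\frac{2^jL_j}{\kappa k}\Big).
\]
Since $\theta\le1/72$, this implies
\[
\cE(\hq_j)\le(1+81\theta)\cE(f)+9\theta\cE(\hq_{j+1})+C\Big(4^j\kappa\rho^2+\frac{2^jL_j}{\kappa k}\Big).
\]

\emph{Step 3: iteration.} The failure probabilities sum to less than $\delta$. As $9\theta\le1/8$ and $\cE(b)\le w$, iterating gives
\[
\cE(\hq_1)\le\frac{1+81\theta}{1-9\theta}\cE(f)+8^{-J}w+C\sum_{j\ge1}8^{-j}\Big(4^j\kappa\rho^2+\frac{2^jL_j}{\kappa k}\Big).
\]
The series is at most $C(\kappa\rho^2+\log(2/\delta)/(\kappa k))$, and $8^{-J}w\le2/(\kappa k)$. Let $\cE(f)$ decrease to $\inf_\cF\cE$. \qed

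\subsection{Proof of Theorem \ref{t:es}}\label{ss:pes}

(i) Put $d_h=\|h-s\|$. The class $\cH$ has diameter at most $B$, so we may assume that $M\le n$ and that all the $d_h$ are finite. By Lemma \ref{l:knight}, $Z=\phi(Y,f(X))$ equals $Z^0+\Gamma$, where
\[
Z^0=q(X)+\tau^{-1}W-\eta(\xi)(f-q)(X),\qquad\Gamma=\Gamma_f+\tau^{-1}\big((Y-q(X))^+-W\big).
\]
Here $\Gamma\ge0$ and $\E\Gamma=\Delta$. Also, $s(X)-\E[Z^0|X]$ is nonnegative, with mean at most $\Delta$. For $h,h'\in\cH_0$,
\[
(Z-h)^2-(Z-h')^2=T^0+2(h'-h)\Gamma,\qquad T^0=(h'-h)(2Z^0-h-h').
\]
Conditioning on $X$ gives
\[
|\E T^0-(d_h^2-d_{h'}^2)|\le2B\Delta,\qquad(\E (T^0)^2)^{1/2}\le2\tau^{-1/2}(v+2B)\|h-h'\|.
\]
Put $\nu=8(v+2B)\sqrt{M/k}$. Each block has at least $n/(2M)$ points. By Chebyshev's inequality, a block average of $T^0$ deviates from its mean by more than $\nu\|h-h'\|$ with probability at most $1/8$. By Markov's inequality, a block average of $\Gamma$ exceeds $8\Delta$ with probability at most $1/8$. By Hoeffding's inequality, more than half of the blocks avoid both events, except with probability $e^{-M/8}$. A union bound shows that, with probability at least $1-\delta$,
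\[
|\widehat T(h,h')-(d_h^2-d_{h'}^2)|\le\nu(d_h+d_{h'})+18B\Delta\qquad\text{for all }h,h'\in\cH_0 .
\]
Let $h_*$ minimize $d_h$ over $\cH_0$, and write $d_*=d_{h_*}$ and $\widehat d=d_{\hs}$. For every $h'$,
\[
\widehat T(h_*,h')\le(d_*+d_{h'})\big(\nu-(d_{h'}-d_*)\big)+18B\Delta\le\nu(2d_*+\nu)+18B\Delta .
\]
By \eqref{estes}, the last bound also holds for $\widehat T(\hs,h_*)$. Hence
\[
\widehat d^{\,2}-d_*^2-\nu(\widehat d+d_*)\le\nu(2d_*+\nu)+36B\Delta .
\]
It follows that $(\widehat d-\nu/2)^2\le(d_*+3\nu/2)^2+36B\Delta$, so $\widehat d\le d_*+2\nu+6\sqrt{B\Delta}$.

(ii) Put $L=\log(3/\delta)$ and $\gamma^2=\cR_k(\cH)/B+\sqrt{L/k}$. We may assume $L\le k$, since otherwise $\gamma\ge1$ and the claim is trivial. Let $\widehat\cR$ be the empirical Rademacher complexity of $\cH$ on the $k$ additional covariates. Let $\cH_0$ be a maximal $\widehat\varepsilon$-separated subset of $\cH$ for the empirical $L^2$ norm on these points, where $\widehat\varepsilon^{\,2}=C_0B\widehat\cR+B^2/k$.

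Apply \eqref{sud} to the values of $\cH_0-a$, with $\varepsilon=\sqrt k\,\widehat\varepsilon$. The second term of the minimum exceeds the left-hand side $C_0k\widehat\cR$. Therefore
\[
\log|\cH_0|\le C_0^2k\widehat\cR^2/\widehat\varepsilon^{\,2}\le C_0k\widehat\cR/B .
\]
By symmetrization, contraction and McDiarmid's inequality, with probability at least $1-2\delta/3$,
\[
\widehat\cR\le B\gamma^2,\qquad\sup_{h,h'\in\cH}\big(\|h-h'\|^2-P_k(h-h')^2\big)\le8B\cR_k(\cH)+B^2\sqrt{L/k}.
\]
On this event, every $h\in\cH$ is within $CB\gamma$ of $\cH_0$ in the norm $\|\cdot\|$, and $M/k\le C\gamma^2$. Apply (i) conditionally on $\cH_0$, with $\delta/3$. \qed

\subsection{Proofs of Theorem \ref{t:low}, Corollary \ref{c:convex} and Proposition \ref{p:proper}}\label{ss:plow}

\emph{Theorem \ref{t:low}.} Let $X$ be uniform on $x_1,\dots,x_N$. Under $\PP_\omega$, given $X=x_j$, draw $Y$ from $\mathcal N(y_j+\varepsilon\omega_j,v^2)$ with probability $2\tau$, and uniformly from $[y_j-2\varepsilon,y_j-\varepsilon]$ otherwise. Then $q=f_\omega$ almost surely, and the stated properties of these laws follow directly.

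Suppose that $\omega$ and $\omega'$ differ in one coordinate. By convexity, the Kullback--Leibler divergence between the laws of the two samples is at most
\[
n\cdot\frac{2\tau}N\cdot\frac{(2\varepsilon)^2}{2v^2}\le\frac{8k\varepsilon^2}{Nv^2}=\frac12 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. For uniform $\omega$, every guess of $\omega_j$ is therefore wrong with probability at least $1/4$.

Guess $\omega_j$ by the sign of $\check q(x_j)-y_j$. A wrong guess implies $|\check q-q|(x_j)\ge\varepsilon$, which proves the second bound. The same argument applies to $\check s-r$, since $r$ is a known constant. Finally, $\varepsilon/v\le1/4$ and $\varphi(1/4)>1/3$, so the density is at least $2\tau/(3v)$ within $\varepsilon$ of $q(x_j)$. By \eqref{excess}, a wrong guess contributes at least $\varepsilon^2/(3vN)$ to $\cE(\check q)$. The mean of $\cE(\check q)$ is thus at least $\varepsilon^2/(12v)$, which is the first bound. \qed

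\medskip
\emph{Corollary \ref{c:convex}.} The upper bound is Theorem \ref{t:var}(i). For the lower bound we may assume that $\cF$ is not a singleton. Let $\Lambda$ be the supremum of $\varepsilon\sqrt{N/k}$ over the cubes in $\cF$ with $N\le k$. By Theorem \ref{t:low}, the minimax value is at least $\Lambda/48$.

Let $V\subset\R^k$ be the set of values of $\cF$ at $k$ given points, and let $Q$ and $y$ be as in the definition of ${\rm fat}(V,\varepsilon)$. The convex hull of the $2^{|Q|}$ vectors $(u_j-y_j)_{j\in Q}$ in that definition has a support function at least $\varepsilon|\cdot|_1$. It therefore contains $[-\varepsilon,\varepsilon]^Q$. Since $\cF$ is convex, it contains a $(|Q|,\varepsilon)$-cube. Hence $\sqrt{{\rm fat}(V,\varepsilon)/k}\le\min(1,\Lambda/\varepsilon)$, and ${\rm fat}(V,\varepsilon)=0$ for $\varepsilon>\Lambda\sqrt k$. Now \eqref{rv} gives $\overline\cR_k\le C\Lambda\log(ek)$. \qed

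\medskip
\emph{Proposition \ref{p:proper}.} Let $Y-q(X)$ be independent of $X$ and uniform on $[-\alpha\zeta,\tau\zeta]$, for some $\zeta>0$. Then $q$ is the conditional VaR, and
\begin{equation}\label{under}
\frac1\tau\int_{q(x)}^u\big(F_{Y|X=x}(y)-\alpha\big)dy\ge\frac1{2\tau}\big(q(x)-u-\zeta\big)^+ .
\end{equation}
Let $X$ be uniform on the points $\pm e_j$, $j\le2n$, where $(e_j)$ is the canonical basis. Let $\varepsilon=(2n)^{-1/2}$, $\zeta=\varepsilon/8$ and $q(x)=\varepsilon\,\omega\cdot x$, with $\omega$ uniform on $\{\pm1\}^{2n}$. Then $|Y|<1$. For $\check q(x)=\check\vartheta\cdot x$,
\[
\int(q-\check q)^+d\PP_X=\frac1{4n}\sum_{j\le2n}|\varepsilon\omega_j-\check\vartheta_j|.
\]
At least $n$ coordinates are absent from the sample. For these, $\omega_j$ is uniform given the data, so the $j$th term has conditional mean at least $\varepsilon$. By \eqref{under}, the mean of $\cE(\check q)$ is at least $(\varepsilon/4-\zeta)/(2\tau)=\varepsilon/(16\tau)$. This bound therefore holds for some $\omega$. The bound for $\hq[\cF]$ is Theorem \ref{t:var}(i). \qed

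\subsection{Proof of Theorem \ref{t:nnlow}}\label{ss:pnn}

Using one unit per layer, we see that $\cF$ contains $x\mapsto\Pi\,(\vartheta\cdot(x,1))^+$ whenever $|\vartheta|_2\le1$. Hence $\cG$ contains the constants in $[0,\Pi]$. Taking $\vartheta_j\in\{0,N^{-1/2}\}$ for $j\le N\le d$ shows that $\cF$ contains an $(N,\Pi/(2\sqrt N))$-cube on $e_1,\dots,e_N$. Here $w=4\Pi$.

Part (i) is Theorem \ref{t:low} with $N=1$. For (ii), apply the same theorem with $N=\lceil2\sqrt k\rceil\le\min(k,3\sqrt k)$. Its parameter $v=2\Pi\sqrt k/N$ lies in $[2\Pi/3,\Pi]$. Thus $r\in\cG$, $\varphi(w/v)/v\ge\varphi(6)/\Pi$ and $\varepsilon^2/4\ge\Pi^2/(48\sqrt k)$.

For (iii), let $X=0$ with probability $1/2$, and let $X$ be uniform on $e_1,\dots,e_{2n}$ otherwise. Put $\varepsilon=\Pi/\sqrt{2n}$ and $q(x)=\varepsilon(x_1+\dots+x_{2n})^+$, so that $q\in\cF$. Use the noise of \eqref{under}, with $\zeta(1+n/\tau)\le\varepsilon/4$.

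An empirical minimizer exists by compactness. Set to zero the columns of its matrix $W_1$ that correspond to coordinates absent from the sample. The result $\hq_{\rm erm}$ is still an empirical minimizer, and $\hq_{\rm erm}(e_j)=\hq_{\rm erm}(0)$ for every unobserved $e_j$.

We have $(u-y)^+\le\phi(y,u)-y\le|y-u|/\tau$. Comparing the empirical risks of $\hq_{\rm erm}$ and $q$ therefore gives $\hq_{\rm erm}(X_i)\le Y_i+n\zeta/\tau$ for all $i$. With probability $1-2^{-n}$, some $X_i$ equals $0$, and then $\hq_{\rm erm}(0)\le\varepsilon/4$. The unobserved $e_j$ have total mass at least $1/4$, and $q-\hq_{\rm erm}-\zeta\ge\varepsilon/2$ at each of them. By \eqref{under}, $\cE(\hq_{\rm erm})\ge\varepsilon/(16\tau)$. \qed

\end{document}
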